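# Local negative association and a sharp criterion for the consistency of resampling methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a resampling scheme with negatively associated offspring numbers is almost surely consistent, and how much negative association is needed. Gerber, Chopin and Whiteley (2019) proved consistency under three assumptions: all $N$ offspring numbers are negatively associated, their variances and their largest deviation are suitably bounded, and the limit has a regular density. Our first main result replaces the two bounds by one condition, on the smallest number of particles that together receive more than $\varepsilon N$ surplus offspring. This condition is necessary as well as sufficient for schemes that depend only on the weights and are run independently for different $N$. The result holds for any limit on any separable metric space, and requires negative association only within groups of $k_N$ particles. Our second main result shows that the condition imposed on $k_N$ is optimal. In particular, for schemes that round each expected offspring number to a neighbouring integer, a non-decreasing sequence $k_N$ guarantees consistency if and only if $k_N/\log\log N\to\infty$.

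## 1 Introduction

Resampling turns a weighted sample $(X^n,W^n)_{n=1}^N$ into an unweighted one. Particle $n$ receives a random number $\#^n$ of offspring, with mean $NW^n$, and the aim is that

$$
\frac1N\sum_{n=1}^N \#^n\,\delta(X^n)\approx\sum_{n=1}^N W^n\delta(X^n),
$$

where $\delta(x)$ is the unit mass at $x$. A scheme is consistent if the left-hand side converges weakly, almost surely, whenever the right-hand side does, and to the same limit. This property is what one needs from the resampling step to prove almost sure convergence of a particle filter (Crisan and Doucet, 2002).

Gerber, Chopin and Whiteley (2019), henceforth GCW, showed that consistency follows from negative association (NA) of the offspring numbers, together with bounds on their variances and on their largest deviation. Their Theorem 1 covers multinomial, residual, stratified and SSP resampling, for limits with a regular density on a box in $\mathbb R^d$. Later work on resampling has addressed variance rates for ordered schemes (Li et al., 2022) and the validity of conditional schemes (Finke et al., 2026). To our knowledge, it has not been established how far the hypotheses of GCW are from being necessary.

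Several related results are available. Exponential inequalities for NA variables and sampling designs are given by Shao (2000), Bertail and Clémençon (2019) and Chauvet and Gerber (2020). For the standard schemes, such inequalities are already enough to remove the density assumption, and we claim no novelty for that step alone. There are also sufficient conditions for complete convergence of NA arrays (Sung, 2011), and necessary and sufficient ones for identically distributed NA sequences (Kruglov, 2010). All these results constrain the dependence of the whole family, and none characterises consistent resampling schemes.

Our first main result, Theorem 1 in Section 3, gives such a characterisation. Let $T_\varepsilon$ be the smallest number of particles whose offspring exceed their expected total by more than $\varepsilon N$. We show that consistency is governed by the series $\sum_N\mathbb E[2^{-T_\varepsilon}]$. The theorem contains that of GCW, and shows that their variance condition can be deleted. It also weakens the dependence assumption, since only groups of $k_N$ offspring numbers have to be NA.

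Our second main result, Theorem 2, shows that the condition on $k_N$ cannot be improved, whatever the size of the resampling variance. When the offspring numbers are roundings of their means, the critical group size is $\log\log N$. This differs from the situation under limited independence, where a fourth moment bound shows that groups of four suffice for averages of bounded variables.

The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and conventions

Throughout, $\mathcal X$ is a separable metric space, $\mathcal P(\mathcal X)$ is the set of its Borel probability measures, and $\mathcal P_c(\mathcal X)$ is the subset of measures without atoms. We write $\Rightarrow$ for weak convergence. We fix continuous functions $\varphi_i:\mathcal X\to[0,1]$, $i\ge1$, such that

$$
\operatorname{dist}(\mu,\nu)=\sum_{i\ge1}2^{-i}|\mu(\varphi_i)-\nu(\varphi_i)|
$$

metrises weak convergence (Parthasarathy, 1967, Chapter II, Theorem 6.6).

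Let $1{:}N=\{1,\dots,N\}$. For a vector $y\in\mathbb R^N$ and $I\subseteq1{:}N$, let $y(I)$ be the sum of the coordinates of $y$ indexed by $I$.

The set of weighted samples $z=(x^n,w^n)_{n=1}^N$, with $x^n\in\mathcal X$, $w^n\ge0$ and $\sum_nw^n=1$, is denoted by $\mathcal Z^N$. To a weighted sample we attach the measure $\pi^N=\sum_nw^n\delta(x^n)$. Finally, $U=(U_1,U_2,\dots)$ is a sequence of independent uniform variables on $[0,1]$.

### 2.2 Resampling schemes and their errors

A *resampling scheme* $\rho$ consists of measurable maps $\#^n(u,z)\in\{0,\dots,N\}$, for $n\in1{:}N$ and $z\in\mathcal Z^N$, whose sum is $N$. Its output is $\rho(z)=N^{-1}\sum_n\#^n(U,z)\delta(x^n)$. The errors are

$$
D_n=D_n(z)=\frac{\#^n(U,z)}{N}-w^n .
$$

They satisfy

$$
D_n\ge-w^n,\qquad D(1{:}N)=0,\qquad \sum_{n=1}^N(D_n)_+\le1. \tag{1}
$$

The scheme is *unbiased* if $\mathbb E[D_n(z)]=0$ for all $n$ and $z$. We put

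$$
v(z)=\sum_{n=1}^N\mathbb E[D_n(z)^2],\qquad v_N=\sup_{z\in\mathcal Z^N}v(z),
$$

so that $v_N\le1$ for an unbiased scheme.

We also use the following terms.

- A scheme is *weight-based* if $\#^n(u,z)$ does not depend on the positions $x^1,\dots,x^N$.
- It uses *fresh randomness* if different values of $N$ use disjoint sets of coordinates of $U$. Any scheme can be run in this way without changing its law for any given $N$.
- It is a *rounding scheme* if it is unbiased and $\#^n\in\{\lfloor Nw^n\rfloor,\lfloor Nw^n\rfloor+1\}$. In that case $v_N\le1/(4N)$ and $D_n\le1/N$.

SSP resampling is a weight-based rounding scheme whose offspring numbers are NA (GCW, Corollary 3).

**Definition 1.** Let $\mathcal P_0\subseteq\mathcal P(\mathcal X)$. The scheme $\rho$ is *$\mathcal P_0$-consistent* if $\rho(\zeta^N)\Rightarrow\pi$ almost surely, for every $\pi\in\mathcal P_0$ and every sequence of random weighted samples $\zeta^N\in\mathcal Z^N$, independent of $U$, whose measures satisfy $\pi^N\Rightarrow\pi$ almost surely.

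**Definition 2.** A finite family of bounded random variables is *NA* if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are non-decreasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). For $k\in\{2,3,\dots,\infty\}$, the family is *$k$-wise NA* if every subfamily with at most $k$ members is NA.

Thus $k=\infty$ is ordinary negative association, and we set $e^{-\infty}=0$.

For comparison, we recall the result that we improve. Let $\mathcal X\subseteq\mathbb R^d$ be a product of open intervals. Theorem 1 of GCW states that an unbiased scheme is consistent for a class $\widetilde{\mathcal P}_b(\mathcal X)$ of laws with continuous bounded densities, provided that:

- $(H_1)$ the offspring numbers are NA for all $N$ and $z$;
- $(H_2)$ for some $r_N=o(N/\log N)$, one has $v_N\le r_N/N$ for large $N$, and $\sum_N\sup_{z\in\mathcal Z^N}\mathbb P(\max_n|D_n|>r_N/N)<\infty$.

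## 3 Consistency under local negative association

### 3.1 A necessary and sufficient condition

Our criterion is expressed through the following quantity.

**Definition 3.** For $\varepsilon>0$ and $z\in\mathcal Z^N$, let

$$
T_\varepsilon=T_\varepsilon(z)=\min\{|A|:\ A\subseteq1{:}N,\ D(A)>\varepsilon\},
$$

with $\min\emptyset=\infty$ and $2^{-\infty}=0$.

It is found by sorting the errors in decreasing order and adding them until the sum exceeds $\varepsilon$. We consider three conditions.

- $(A_1)$ There is a sequence $(k_N)$ such that the offspring numbers are $k_N$-wise NA for all $N$ and $z\in\mathcal Z^N$, and
$$
\sum_{N\ge1}v_N\,e^{-\varepsilon k_N}<\infty\qquad\text{for all }\varepsilon>0.
$$
- $(A_2)$ For all $\varepsilon>0$,
$$
\sum_{N\ge1}\ \sup_{z\in\mathcal Z^N}\mathbb E\big[2^{-T_\varepsilon(z)}\big]<\infty .
$$
- $(A_2^c)$ For all $\varepsilon>0$, and every sequence $z_N\in\mathcal Z^N$ whose largest weight tends to zero, $\sum_N\mathbb E[2^{-T_\varepsilon(z_N)}]<\infty$.

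**Theorem 1.** *Let $\rho$ be an unbiased resampling scheme on a separable metric space $\mathcal X$.*

1. *Assume $(A_1)$. If $(A_2)$ holds, then $\rho$ is $\mathcal P(\mathcal X)$-consistent. If $(A_2^c)$ holds, then $\rho$ is $\mathcal P_c(\mathcal X)$-consistent.*
2. *Assume that $\rho$ is weight-based and uses fresh randomness. If $\mathcal X$ has at least two points and $\rho$ is $\mathcal P(\mathcal X)$-consistent, then $(A_2)$ holds. If $\rho$ is $\{\pi\}$-consistent for a single $\pi\in\mathcal P_c(\mathcal X)$, then $(A_2^c)$ holds.*

In particular, under $(A_1)$ and the assumptions of part 2, $(A_2^c)$ is equivalent to the $\widetilde{\mathcal P}_b(\mathcal X)$-consistency studied by GCW.

The theorem rests on a two-sided estimate for a fixed sample size.

**Proposition 1.** *Let $\rho$ be unbiased and $z\in\mathcal Z^N$. For every $\varepsilon>0$,*

$$
\max_{I\subseteq1:N}\mathbb P\big(D(I)>\varepsilon/2\big)\ge\tfrac12\,\mathbb E\big[2^{-T_\varepsilon}\big]. \tag{2}
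$$

*For every $\eta\in(0,1]$ there are $\gamma>0$ and $C<\infty$, depending only on $\eta$, such that, if the offspring numbers are $k$-wise NA,*

$$
\max_{I\subseteq1:N}\mathbb P\big(D(I)>\eta\big)\le3\,\mathbb E\big[2^{-T_\gamma}\big]+C\,v(z)\,e^{-\eta k/80}. \tag{3}
$$

Inequality (2) comes from choosing $I$ at random, since a random set contains a given set of $t$ particles with probability $2^{-t}$.

For (3) we split according to the value $t$ of $T_\varepsilon$, for a suitable $\varepsilon\ll\eta$. Apart from a total of at most $\varepsilon$, the positive errors are then of size about $\varepsilon/t$ or less. A deviation of size $\eta$ therefore needs a further large deviation from the remaining particles. By negative association, its cost outweighs the number of ways to choose the first $t$ particles. This step involves only $O(t)$ particles at a time. When $t$ is too large compared with $k$, we use instead a polynomial of degree at most $k$ that vanishes to second order at the mean, which produces the factor $v(z)$.

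Three ideas are borrowed. Replacing exponential moments by moments of bounded degree is due to Schmidt, Siegel and Srinivasan (1995); see Panconesi and Srinivasan (1997) for negatively correlated variables. Separating a few large coordinates from a flat remainder follows Montgomery-Smith (1990). Bounding a large deviation by the product of two smaller ones is in the spirit of Hoffmann-Jørgensen (1974).

### 3.2 Discussion of $(A_1)$

Since $v_N\le1$, condition $(A_1)$ holds whenever $k_N/\log N\to\infty$. If $v_N=O(1/N)$, it holds whenever $k_N/\log\log N\to\infty$. The next result shows that no weaker requirement on $(k_N,v_N)$ would do.

**Theorem 2.** *Let $\pi\in\mathcal P_c(\mathcal X)$, $k_N\ge2$ and $\bar v_N\in[1/N,1]$. Suppose that*

$$
\sum_{N\ge1}\bar v_N\,e^{-\varepsilon k_N}=\infty\qquad\text{for some }\varepsilon>0 .
$$

*Then there is an unbiased weight-based scheme $\rho$, using fresh randomness, such that:*

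1. *its offspring numbers are $k_N$-wise NA, $v_N\le\bar v_N$, and $(A_2)$ holds;*
2. *for some deterministic inputs $z_N$ with $\pi^N\Rightarrow\pi$, almost surely $\rho(z_N)$ does not converge weakly to $\pi$.*

*If $\bar v_N=1/N$, then $\rho$ can be taken to be a rounding scheme.*

The scheme samples without replacement within two groups of particles and, on a rare event, moves a fixed fraction of the offspring from one group to the other. This event creates positive dependence within each group. The main work is to show that, on any $k_N$ particles, sampling without replacement creates enough negative dependence to absorb it.

**Corollary 1.** *Let $(k_N)$ be non-decreasing and assume that $\mathcal P_c(\mathcal X)\neq\emptyset$.*

1. *All rounding schemes with $k_N$-wise NA offspring numbers are $\mathcal P(\mathcal X)$-consistent if and only if $k_N/\log\log N\to\infty$.*
2. *All unbiased schemes that satisfy $(A_2)$ and have $k_N$-wise NA offspring numbers are $\mathcal P(\mathcal X)$-consistent if and only if $k_N/\log N\to\infty$.*

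### 3.3 Discussion of $(A_2)$

If $\max_nD_n\le r/N$, with $r>0$, then $T_\varepsilon>\varepsilon N/r$. Hence

$$
\mathbb E\big[2^{-T_\varepsilon}\big]\le2^{-\varepsilon N/r}+\mathbb P\big(\max_nD_n>r/N\big). \tag{4}
$$

The tail condition in $(H_2)$ thus implies $(A_2)$, even when it is imposed on the positive errors only.

The converse is false. Take any $b_N=o(N)$. Give $b_N$ offspring to a single particle drawn according to the weights, and allocate the others by an independent multinomial draw. The offspring vector is a sum of independent NA vectors, and so is NA. By Hoeffding's inequality, the multinomial part contributes at most $N^{-1/3}$ to each $D_n$, except with probability $N\exp(-2N^{1/3})$. Outside this event, $T_\varepsilon>\varepsilon N^{1/3}/2$ as soon as $b_N\le\varepsilon N/2$. So $(A_2)$ holds and the scheme is consistent. With equal weights, however, $\max_nD_n\ge(b_N-1)/N$, so $(H_2)$ fails unless $b_N=o(N/\log N)$.

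Part 2 of Theorem 1 does not extend to schemes that use the positions. On $\mathbb R$, sort the particles, divide the offspring into $K_N$ batches of nearly equal size, and choose one ancestor per batch by stratified sampling. The distribution function changes by $O(1/K_N)$, so the scheme is consistent if $K_N\to\infty$. With equal weights, $T_{1/2}\le K_N$ when $K_N<N/2$, so $(A_2)$ fails if $K_N\le\log_2N$.

### 3.4 Applications of Theorem 1

Condition $(H_1)$ is $(A_1)$ with $k_N=\infty$. Together with (4), this gives the following extension of the theorem of GCW.

**Corollary 2.** *Let $\rho$ be unbiased and satisfy $(A_1)$, for instance because it satisfies $(H_1)$. Suppose that, for some positive $r_N=o(N/\log N)$,*

$$
\sum_{N\ge1}\sup_{z\in\mathcal Z^N}\mathbb P\big(\max_nD_n>r_N/N\big)<\infty .
$$

*Then $\rho$ is $\mathcal P(\mathcal X)$-consistent on every separable metric space on which it is defined.*

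The results carry over to particle filters. Consider a Feynman–Kac model on an open subset of $\mathbb R^d$, with bounded continuous potentials and Feller kernels. Proposition 3 of GCW states that the particle approximations converge weakly, almost surely, if the filtering distributions belong to $\mathcal P_0$ and the scheme is $\mathcal P_0$-consistent. Under $(A_1)$ and $(A_2)$ we may take $\mathcal P_0=\mathcal P(\mathcal X)$, so no assumption on the filtering distributions is needed.

## 4 Conclusion

For weight-based schemes run with fresh randomness and satisfying $(A_1)$, consistency is equivalent to the convergence of the series in $(A_2)$. The geometry of the state space plays no part. The limit matters only through its atoms, in the sense that consistency for one non-atomic limit implies consistency for all of them.

Much less than full negative association is needed, and Theorem 2 identifies how much. That theorem concerns the class of all schemes with given $k_N$ and $v_N$; an individual scheme can of course be consistent without satisfying $(A_1)$. We have not characterised consistency for schemes that exploit the positions of the particles, for which Theorem 1 gives only a sufficient condition.

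## Appendix: Proofs

### A.1 Some preliminary results

In the first two lemmas, $z\in\mathcal Z^N$ is fixed, the scheme is unbiased, and $v=v(z)$.

**Lemma 1.** *Let $t\ge1$ be an integer. If $T_\varepsilon>t$, then $\sum_n(D_n-\varepsilon/t)_+\le\varepsilon$.*

*Proof.* Let $H=\{n:D_n>\varepsilon/t\}$. If $|H|\ge t$, then any $t$ elements of $H$ have total error greater than $\varepsilon$, contradicting $T_\varepsilon>t$. So $|H|<t<T_\varepsilon$, and therefore $\sum_n(D_n-\varepsilon/t)_+\le D(H)\le\varepsilon$. ∎

For $\tau>0$ and $J\subseteq1{:}N$, put

$$
S_J=\sum_{n\in J}\min(D_n,\tau),\qquad\mu_J=1+w(J)\in[1,2].
$$

**Lemma 2.** *Suppose that the offspring numbers are $k$-wise NA. Let $A$ and $J$ be disjoint, and let $E$ be an event whose indicator is a non-decreasing function of $(D_n)_{n\in A}$. We allow $A=\emptyset$, with $E$ the sure event. If $j\ge1$ is an integer with $|A|+j\le k$ and $j\tau\le1$, then $1+S_J/\mu_J\ge0$ and*

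$$
\mathbb E\big[\mathbf 1_E\,(1+S_J/\mu_J)^j\big]\le\mathbb P(E)\exp\big(j^2\min(\tau,v)\big).
$$

*Proof.* We have $\mu_J+S_J=1+\sum_{n\in J}Z_n$, where $Z_n=w^n+\min(D_n,\tau)$ is a non-negative, non-decreasing function of $\#^n$. The $j$-th power of this sum is a non-negative combination of monomials, each involving at most $j$ of the $Z_n$. Since $|A|+j\le k$, repeated use of negative association gives, for each monomial,

$$
\mathbb E\Big[\mathbf 1_E\prod_nZ_n^{j_n}\Big]\le\mathbb P(E)\prod_n\mathbb E\big[Z_n^{j_n}\big].
$$

The expectation in the lemma is thus at most $\mathbb P(E)\,\mathbb E[(1+S_J^*/\mu_J)^j]$, where $S_J^*$ has independent summands with the same laws as those of $S_J$. Put $\lambda=j/\mu_J\le j$ and $\xi_n=\min(D_n,\tau)$. As $0\le1+x\le e^x$ for $x\ge-1$,

$$
\mathbb E\big[(1+S_J^*/\mu_J)^j\big]\le\prod_{n\in J}\mathbb E\big[e^{\lambda\xi_n}\big].
$$

We bound each factor in two ways, using $\mathbb E\xi_n\le0$, $\lambda\tau\le1$, and $e^x\le1+x+x^2$ for $x\le1$. First,

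$$
\mathbb E[e^{\lambda\xi_n}]\le1+\lambda^2\,\mathbb E[D_n^2].
$$

Second, $\xi_n\in[-w^n,\tau]$, and on this interval $e^{\lambda x}$ lies below its chord, which is increasing. Hence

$$
\mathbb E[e^{\lambda\xi_n}]\le\frac{\tau e^{-\lambda w^n}+w^ne^{\lambda\tau}}{\tau+w^n}\le1+\lambda^2\tau w^n .
$$

The product is therefore bounded by both $e^{j^2v}$ and $e^{j^2\tau}$. ∎

The next lemma lets us choose positions that reveal a given error.

**Lemma 3.** *Let $\pi\in\mathcal P_c(\mathcal X)$.*

1. *If $z_N\in\mathcal Z^N$ and $\pi^N\Rightarrow\pi$, then the largest weight of $z_N$ tends to zero.*
2. *Let $w_N$ be weight vectors whose largest coordinate tends to zero, let $I_N\subseteq1{:}N$, and let $\eta>0$. There are points $x_N^n$ such that $\sum_nw_N^n\delta(x_N^n)\Rightarrow\pi$ and the following holds. If probability vectors $y_N$ satisfy $y_N(I_N)>w_N(I_N)+\eta$ for infinitely many $N$, then $\sum_ny_N^n\delta(x_N^n)$ does not converge weakly to $\pi$.*

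*Proof.* Fix $\eta>0$. Every point is the centre of an open ball of mass less than $\eta/2$ whose boundary is $\pi$-null. Countably many of these balls cover $\mathcal X$, so finitely many cover a set of mass greater than $1-\eta/2$. Make these disjoint, add the complement of their union, and merge any null sets with a set of positive mass. This gives a partition $B_1,\dots,B_r$ of $\mathcal X$ into $\pi$-continuity sets with $0<\pi(B_i)<\eta/2$.

In part 1, $\pi^N(B_i)\to\pi(B_i)$ for each $i$, so the largest weight is eventually below $\eta/2$. As $\eta$ is arbitrary, part 1 follows.

For part 2, let $\beta_i=\pi(B_1\cup\dots\cup B_i)$ and $\omega_N=\max_nw_N^n$. List the indices $1{:}N$, starting with those in $I_N$. Let $\ell_n$ be the total weight of the indices listed before $n$, and let $i(n)$ be the least $i\ge1$ with $\beta_i\ge\ell_n$. The weight of $\{n:i(n)\le i\}$ lies in $[\beta_i,\beta_i+\omega_N]$. So the weight of $\{n:i(n)=i\}$ is within $\omega_N$ of $\pi(B_i)$.

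Draw the points independently, the $n$-th from $\pi(\,\cdot\mid B_{i(n)})$. For $\varphi$ with values in $[0,1]$, the variable $\pi^N(\varphi)$ has mean within $r\omega_N$ of $\pi(\varphi)$ and variance at most $\omega_N$. Thus $\mathbb E[\operatorname{dist}(\pi^N,\pi)]\to0$, and we may fix realisations $x_N^n\in B_{i(n)}$ for which $\pi^N\Rightarrow\pi$.

Let $i^*$ be the least $i\ge1$ with $\beta_i\ge w_N(I_N)$, and let $C_N=B_1\cup\dots\cup B_{i^*}$. This set contains $x_N^n$ for all $n\in I_N$, and $\pi(C_N)\le w_N(I_N)+\eta/2$. When $y_N(I_N)>w_N(I_N)+\eta$, the measure $\sum_ny_N^n\delta(x_N^n)$ therefore gives $C_N$ mass greater than $\pi(C_N)+\eta/2$. The sets $C_N$ range over finitely many continuity sets, so under weak convergence to $\pi$ this can happen only finitely often. ∎

### A.2 Proof of Proposition 1

**Lower bound.** Let $I$ be a uniformly random subset of $1{:}N$, independent of $U$. Condition on $D$, assume $T_\varepsilon<\infty$, and choose $A$ with $|A|=T_\varepsilon$ and $D(A)>\varepsilon$. The event $A\subseteq I$ has probability $2^{-T_\varepsilon}$ and is independent of $I\setminus A$.

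The variables $D(I\setminus A)$ and $D(A^c\setminus I)$ have the same law, and by (1) their sum is $-D(A)$. So $D(I\setminus A)\ge-D(A)/2$ with probability at least $1/2$. When both events occur, $D(I)\ge D(A)/2>\varepsilon/2$. Taking expectations, and bounding the average over $I$ by the maximum, gives (2).

**Upper bound.** We may assume $k<\infty$, since the case $k=\infty$ follows by letting $k\to\infty$. Choose an integer $a\ge2$, depending only on $\eta$, so large that, with $\varepsilon=\eta/(10a)$,

$$
\Big(\frac{4e}{\varepsilon}\Big)^2e^{-a\eta/10}\le\frac12,\qquad
\Big(1+\frac\eta4\Big)^j\ge2\Big(1+\frac{j\eta}4\Big)\quad\text{for all }j\ge a. \tag{5}
$$

Note that $3\varepsilon\le\eta/2$ and $1+\eta/4\ge e^{\eta/5}$. Fix $I$, and put

$$
\gamma=\varepsilon/2,\qquad G=\mathbb E[2^{-T_\gamma}],\qquad F=\{D(I)>\eta\},\qquad t_0=\lfloor k/(a+2)\rfloor .
$$

Suppose first that $t_0=0$. The errors are pairwise negatively correlated, so Chebyshev's inequality gives $\mathbb P(F)\le v/\eta^2$. This implies (3), because $k<a+2$. From now on $t_0\ge1$, and we distinguish three cases.

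*Case 1: $T_\varepsilon=1$.* Since $T_\gamma\le T_\varepsilon$, we have $\mathbb P(T_\varepsilon=1)\le2G$.

*Case 2: $T_\varepsilon=t+1$, with $1\le t<t_0$.* Take $\tau=\varepsilon/t$ and $j=at$, so that $j\tau=\eta/10$. For $1\le|A|\le t+1$, define

$$
E_A=\Big\{D(A)>\frac\varepsilon2,\ \text{ and }\ D_n>\frac{\varepsilon}{2(t+1)}\ \text{ for all }n\in A\Big\}.
$$

If $T_\varepsilon=t+1$, some $t+1$ errors sum to more than $\varepsilon$. Discarding those that do not exceed $\varepsilon/(2(t+1))$ lowers the sum by at most $\varepsilon/2$, so some $E_A$ occurs. Moreover, for any such $A$, Lemma 1 gives

$$
D(I)\le\varepsilon+S_I\le\varepsilon+(t+1)\tau+S_{I\setminus A}\le3\varepsilon+S_{I\setminus A}.
$$

Consequently

$$
\mathbb P(F,\ T_\varepsilon=t+1)\le\sum_A\mathbb P\big(E_A,\ S_{I\setminus A}>\eta/2\big).
$$

We have $|A|+j\le(a+2)t\le k$, and $S_{I\setminus A}>\eta/2$ implies $1+S_{I\setminus A}/\mu_{I\setminus A}>e^{\eta/5}$. Lemma 2 and Markov's inequality yield

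$$
\mathbb P\big(E_A,\ S_{I\setminus A}>\eta/2\big)\le\mathbb P(E_A)\,e^{j^2\tau-j\eta/5}=\mathbb P(E_A)\,e^{-at\eta/10}.
$$

It remains to bound $\sum_A\mathbb P(E_A)$. By (1), the number $M$ of errors exceeding $\varepsilon/(2(t+1))$ is at most $2(t+1)/\varepsilon$. The number of sets $A$ for which $E_A$ occurs is thus at most

$$
\sum_{i\le t+1}\binom Mi\le\Big(\frac2\varepsilon\Big)^{t+1}\Big(1+\frac\varepsilon2\Big)^M\le\Big(\frac{2e}\varepsilon\Big)^{t+1}.
$$

This number is zero unless $T_\gamma\le t+1$, an event of probability at most $2^{t+1}G$. Hence

$$
\sum_A\mathbb P(E_A)\le(4e/\varepsilon)^{t+1}G\le(4e/\varepsilon)^{2t}G .
$$

By (5), $\mathbb P(F,\ T_\varepsilon=t+1)\le2^{-t}G$. The sum over $t$ is at most $G$.

*Case 3: $T_\varepsilon>t_0$.* Take $\tau=\varepsilon/t_0$ and $j=at_0$. Then $j\tau=\eta/10$. Also $k/4\le j\le k$, since $t_0\ge k/(2(a+2))$. By Lemma 1, $F\cap\{T_\varepsilon>t_0\}$ implies $S_I/\mu_I>\eta/4$.

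The polynomial $f(x)=(1+x)^j-1-jx$ is non-negative on $[-1,\infty)$ and increasing on $[0,\infty)$. By (5), $f(\eta/4)\ge e^{j\eta/5}/2$. Unbiasedness and the inequality $(x-\tau)_+\le x^2/(4\tau)$ give

$$
0\le-\mathbb E[S_I]=\sum_{n\in I}\mathbb E[(D_n-\tau)_+]\le\frac v{4\tau}.
$$

Using Lemma 2 with $A=\emptyset$, and $e^x-1\le xe^x$, we obtain

$$
\mathbb E[f(S_I/\mu_I)]\le j^2v\,e^{j^2\tau}+\frac{jv}{4\tau}
=j^2v\Big(e^{j\eta/10}+\frac5{2\eta}\Big)\le\frac4\eta\,j^2v\,e^{j\eta/10}.
$$

Markov's inequality now gives, for a constant $C$ depending only on $\eta$,

$$
\mathbb P(F,\ T_\varepsilon>t_0)\le\frac8\eta\,j^2v\,e^{-j\eta/10}\le Cv\,e^{-j\eta/20}\le Cv\,e^{-\eta k/80}.
$$

Adding the three cases proves (3). ∎

### A.3 Proof of Theorem 1

**Part 1.** The inputs are independent of $U$, so by Fubini's theorem it suffices to consider deterministic $z_N$ with $\pi^N\Rightarrow\pi$. For all $\gamma>0$ we then have $\sum_N\mathbb E[2^{-T_\gamma(z_N)}]<\infty$. This is immediate under $(A_2)$. Under $(A_2^c)$, with $\pi\in\mathcal P_c(\mathcal X)$, it follows from Lemma 3, part 1.

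Let $I_N\subseteq1{:}N$ be any deterministic sets. Apply (3) to $I_N$ and to its complement, whose error is $-D(I_N)$. By $(A_1)$, $\sum_N\mathbb P(|D(I_N)|>\eta)<\infty$ for every $\eta\in(0,1]$. Hence $D(I_N)\to0$ almost surely.

Let $\varphi:\mathcal X\to[0,1]$ be measurable and let $q\ge1$ be an integer. The function $q^{-1}\sum_{i=1}^q\mathbf 1\{\varphi\ge i/q\}$ is uniformly within $1/q$ of $\varphi$. With $I_{N,i}=\{n:\varphi(x_N^n)\ge i/q\}$, it follows that

$$
|\rho(z_N)(\varphi)-\pi^N(\varphi)|\le\max_{i\le q}|D(I_{N,i})|+2/q .
$$

Letting $N$ and then $q$ tend to infinity shows that the left-hand side tends to zero almost surely. Applying this to the countably many functions $\varphi_i$ gives $\rho(z_N)\Rightarrow\pi$ almost surely.

**Part 2.** Since $\rho$ is weight-based, we can move the particles without changing the errors. If $(A_2)$ or $(A_2^c)$ fails for some $\varepsilon$, then (2) provides weight vectors $w_N$ and sets $I_N$ such that

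$$
\sum_Np_N=\infty,\qquad p_N=\mathbb P\big(D(I_N)>\varepsilon/2\big).
$$

The events $\{D(I_N)>\varepsilon/2\}$ are independent, because $\rho$ uses fresh randomness.

If $(A_2^c)$ fails, we may take the largest weight to tend to zero. Place the particles as in Lemma 3, part 2, with $\eta=\varepsilon/2$. By the second Borel–Cantelli lemma, almost surely $D(I_N)>\varepsilon/2$ infinitely often. So $\rho$ is not $\{\pi\}$-consistent.

If $(A_2)$ fails, put $\alpha_N=w_N(I_N)$. By compactness there is $\alpha\in[0,1]$ such that, for every $i\ge1$, the sum of $p_N$ over $\{N:|\alpha_N-\alpha|<1/i\}$ diverges. From these sets choose successive finite blocks of indices, each contributing at least one to the sum. Their union $\mathcal N$ satisfies $\sum_{N\in\mathcal N}p_N=\infty$, and $\alpha_N\to\alpha$ along $\mathcal N$.

Take distinct points $x,x'\in\mathcal X$. For $N\in\mathcal N$, put the particles of $I_N$ at $x$ and the others at $x'$. For the other $N\ge2$, use any input with $\pi^N=\alpha\delta(x)+(1-\alpha)\delta(x')$. The inputs converge to this measure. However, almost surely $\rho(z_N)(\{x\})>\alpha_N+\varepsilon/2$ for infinitely many $N\in\mathcal N$. Testing against a bounded continuous function equal to one at $x$ and zero at $x'$ shows that $\rho$ is not $\mathcal P(\mathcal X)$-consistent. ∎

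### A.4 Proof of Theorem 2

We first construct a law that is locally NA but has a relatively likely large deviation.

**Lemma 4.** *Let $2\le k\le d\le m/10$ be integers, and put $\theta=d/m$ and $p=m^{-1}e^{-16\theta k}$. Let $L$ and $R$ be disjoint sets with $2m$ elements each. Under $\mathbb P_0$, select independent uniform subsets of $L$ and $R$ of sizes $m$ and $m$. Under $\mathbb P_1$, do the same with sizes $m+d$ and $m-d$. Then the selection indicators $(\xi_i)_{i\in L\cup R}$ are $k$-wise NA under $(1-p)\mathbb P_0+p\,\mathbb P_1$.*

*Proof.* Put $\kappa=e^{4\theta k}$, so that $p=1/(m\kappa^4)$.

*Step 1: the effect of one more selection.* Let $h$ be a non-decreasing function of $(\xi_i)_{i\in K}$, with $|K|\le k$. Let $\partial_ih\ge0$ be the change in $h$ when $\xi_i$ goes from $0$ to $1$. Define

$$
\iota_L(h)=\sum_{i\in K\cap L}\mathbb E_{1/2}[\partial_ih],\qquad
\iota_R(h)=\sum_{i\in K\cap R}\mathbb E_{1/2}[\partial_ih],
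$$

where $\mathbb E_{1/2}$ refers to independent fair bits.

Let $L'\subseteq L$ and $R'\subseteq R$ each have at least $2m-d$ elements, with $K\subseteq L'\cup R'$. Write $H(a,b)$ for the mean of $h$ when independent uniform subsets of $L'$ and $R'$, of sizes $a$ and $b$, are selected. We claim that, if $|a-m|\le d$ and $|b-m|\le d$, then

$$
\frac{\iota_L(h)}{4m\kappa}\le H(a+1,b)-H(a,b)\le\frac{\kappa\,\iota_L(h)}{m}. \tag{6}
$$

By symmetry, the same then holds for increments in $b$, with $\iota_R$ in place of $\iota_L$.

Adding a uniformly chosen unselected element of $L'$ shows that

$$
H(a+1,b)-H(a,b)=\frac1{|L'|-a}\sum_{i\in K\cap L}\mathbb E_{a,b}\big[\partial_ih\ \mathbf 1\{\xi_i=0\}\big],
$$

where $m/2\le|L'|-a\le2m$. Now reveal the coordinates in $K$ one at a time. At each stage, the relevant pool has between $2m-2d$ and $2m$ unrevealed elements. Among them, the selected and the unselected ones each number between $m-3d$ and $m+d$. As $\theta\le1/10$, every conditional probability lies in

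$$
\Big[\frac{1-3\theta}2,\ \frac{1+\theta}{2(1-\theta)}\Big]\subseteq\Big[\frac{e^{-4\theta}}2,\ \frac{e^{4\theta}}2\Big].
$$

Each configuration on $K$ thus has probability within a factor $\kappa$ of $2^{-|K|}$. Since $\mathbb E_{1/2}[\partial_ih\,\mathbf 1\{\xi_i=0\}]=\mathbb E_{1/2}[\partial_ih]/2$, claim (6) follows.

For the rest of the proof, $f$ and $g$ are non-decreasing functions of $(\xi_i)_{i\in A}$ and $(\xi_i)_{i\in B}$, where $A\cap B=\emptyset$ and $|A|+|B|\le k$. Put

$$
Q=\iota_L(f)\iota_L(g)+\iota_R(f)\iota_R(g)\ge0 .
$$

*Step 2: the change in the means.* Take $L'=L$ and $R'=R$. Move from $(m,m)$ to $(m+d,m)$, and then to $(m+d,m-d)$. By (6),

$$
\mathbb E_1f-\mathbb E_0f=u_f-u_f',\qquad0\le u_f\le\theta\kappa\,\iota_L(f),\qquad0\le u_f'\le\theta\kappa\,\iota_R(f),
$$

and likewise for $g$. The cross terms in the product are non-positive, so

$$
(\mathbb E_1f-\mathbb E_0f)(\mathbb E_1g-\mathbb E_0g)\le u_fu_g+u_f'u_g'\le\theta^2\kappa^2Q. \tag{7}
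$$

*Step 3: strict negative association under $\mathbb P_0$.* Let $M_L$ and $M_R$ be the numbers of selected elements in $A\cap L$ and $A\cap R$. They are independent. Given $M=(M_L,M_R)$, the variables $f$ and $g$ are independent. Also $\mathbb E_0[f\mid M]$ is non-decreasing in $M$, because uniform subsets of increasing sizes can be nested.

Given $M$, the selections in $L\setminus A$ and $R\setminus A$ are independent uniform subsets of sizes $m-M_L$ and $m-M_R$. By (6), with $L'=L\setminus A$ and $R'=R\setminus A$, the function

$$
\mathbb E_0[g\mid M]+\frac{\iota_L(g)M_L+\iota_R(g)M_R}{4m\kappa}
$$

is non-increasing in $M$. A non-decreasing and a non-increasing function of independent variables have non-positive covariance (Esary, Proschan and Walkup, 1967). Hence

$$
\operatorname{Cov}_0(f,g)\le-\frac{\iota_L(g)\operatorname{Cov}_0(f,M_L)+\iota_R(g)\operatorname{Cov}_0(f,M_R)}{4m\kappa}.
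$$

For $i\in L\setminus A$, apply (6) with $L'=L\setminus\{i\}$, $R'=R$ and $(a,b)=(m-1,m)$. This gives

$$
\operatorname{Cov}_0(f,\xi_i)=\tfrac14\big(\mathbb E_0[f\mid\xi_i=1]-\mathbb E_0[f\mid\xi_i=0]\big)\le-\frac{\iota_L(f)}{16m\kappa}.
$$

Since $M_L=m-\sum_{i\in L\setminus A}\xi_i$ and $|L\setminus A|\ge m$, we get $\operatorname{Cov}_0(f,M_L)\ge\iota_L(f)/(16\kappa)$. The same holds for $R$. Therefore

$$
\operatorname{Cov}_0(f,g)\le-\frac Q{64m\kappa^2}. \tag{8}
$$

*Step 4: the mixture.* Sampling without replacement is NA, and so is a union of independent NA families (Joag-Dev and Proschan, 1983). Thus $\operatorname{Cov}_1(f,g)\le0$. Under the mixture, (7) and (8) give

$$
\begin{aligned}
\operatorname{Cov}(f,g)&=(1-p)\operatorname{Cov}_0(f,g)+p\operatorname{Cov}_1(f,g)+p(1-p)(\mathbb E_1f-\mathbb E_0f)(\mathbb E_1g-\mathbb E_0g)\\
&\le\frac{(1-p)Q}{m\kappa^2}\Big(\theta^2-\frac1{64}\Big)\le0 .
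\end{aligned}
$$

This proves the lemma. ∎

*Proof of Theorem 2.*

*Choice of parameters.* Put $a_N=\bar v_Ne^{-\varepsilon k_N}\le1$ and $s_N=1+a_1+\dots+a_N$, so that $s_N\to\infty$. The Abel–Dini theorem gives $\sum_Na_N/s_N=\infty$. On the other hand,

$$
\sum_N(a_N/s_N)^2\le\sum_N\Big(\frac1{s_{N-1}}-\frac1{s_N}\Big)\le1 .
$$

Fix an integer $q\ge\max(10,32/\varepsilon)$, and let

$$
\mathcal N=\{N\ge16q:\ s_N\ge2/\varepsilon,\ k_N\le N/(8q)\}.
$$

For all large $N\notin\mathcal N$ we have $a_N\le e^{-\varepsilon N/(8q)}$. Hence $\sum_{N\in\mathcal N}a_N/s_N=\infty$. For $N\in\mathcal N$, define

$$
b_N=\frac{s_Ne^{\varepsilon k_N/2}}{\bar v_N},\qquad
d_N=\min\Big(\Big\lfloor\frac N{8q}\Big\rfloor,\lceil b_N\rceil\Big),\qquad
m_N=qd_N,\qquad p_N=\frac{e^{-16k_N/q}}{m_N}.
$$

We have $b_N\ge s_N\varepsilon k_N/2\ge k_N$, so $k_N\le d_N\le m_N/10$. Lemma 4 therefore applies, with $\theta=1/q$. We also have

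$$
\min(N/16,\,b_N)\le m_N\le\min(N/8,\,2qb_N),\qquad
b_N\ge\max\big(1/\bar v_N,\ (s_N/a_N)^{1/2}\big).
$$

It follows that $p_N\ge e^{-\varepsilon k_N/2}/(2qb_N)=a_N/(2qs_N)$, and that

$$
\sum_{N\in\mathcal N}p_N=\infty,\qquad\sum_{N\in\mathcal N}m_N^{-4}<\infty. \tag{9}
$$

*The scheme.* For $N\in\mathcal N$, let $c_N=\lfloor N/(8m_N)\rfloor$, so that $c_N\ge1$ and $c_N\ge N/(16m_N)$. Choose disjoint sets $L_N,R_N\subseteq1{:}N$ of size $2m_N$. Draw $\xi$ from the mixture in Lemma 4, and give $c_N\xi_n$ offspring to each $n\in L_N\cup R_N$. This uses exactly $2m_Nc_N\le N/4$ offspring. Allocate the rest deterministically among the other particles, at most two to each. This is possible because there are at least $N/2$ of them.

Let $w_N$ be the vector of expected offspring numbers, divided by $N$. The scheme $\rho$ uses the rule just described when $N\in\mathcal N$ and the weight vector is $w_N$. In every other case it uses SSP resampling. Each $N$ is given its own block of coordinates of $U$.

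*Property 1.* By construction, $\rho$ is unbiased and weight-based, and its offspring numbers are $k_N$-wise NA. At $w_N$,

$$
v(z)\le\frac{m_Nc_N^2}{N^2}\le\frac1{64m_N}\le\bar v_N,\qquad
\max_nD_n\le\frac{c_N}N\le\frac1{8m_N}.
$$

Elsewhere $v(z)\le1/(4N)\le\bar v_N$ and $\max_nD_n\le1/N$. Thus, for every $\gamma>0$,

$$
\sup_{z\in\mathcal Z^N}\mathbb E\big[2^{-T_\gamma(z)}\big]\le2^{-\gamma N}+\mathbf 1\{N\in\mathcal N\}\,2^{-8\gamma m_N},
$$

which is summable by (9). So $(A_2)$ holds.

If $\bar v_N=1/N$, then $b_N\ge N$, so $m_N=q\lfloor N/(8q)\rfloor>N/16$ and $c_N=1$. In that case $\rho$ is a rounding scheme.

*Property 2.* For $N\in\mathcal N$, use the weights $w_N$ and put $I_N=L_N$. For other $N$, use equal weights and put $I_N=\emptyset$. Along $\mathcal N$, the largest weight is at most $\max(1/(8m_N),2/N)$, which tends to zero by (9).

When the component $\mathbb P_1$ of the mixture is chosen,

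$$
D(L_N)=(1-p_N)\frac{c_Nd_N}N>\frac1{32q}.
$$

These choices are independent for different $N$, and have probabilities $p_N$. By (9) and the second Borel–Cantelli lemma, almost surely they occur infinitely often. Placing the particles as in Lemma 3, part 2, with $\eta=1/(32q)$, completes the proof. ∎

### A.5 Proof of Corollary 1

Rounding schemes satisfy $(A_2)$, by (4) with $r=1$, and have $v_N\le1/N$. By Theorems 1 and 2, all the schemes in part 1 are consistent if and only if $\sum_NN^{-1}e^{-\varepsilon k_N}<\infty$ for every $\varepsilon>0$.

This holds if $k_N/\log\log N\to\infty$. Conversely, suppose that the series converges. Monotonicity of $(k_N)$ gives

$$
e^{-\varepsilon k_N}\log N\le\sum_{n\le N}n^{-1}e^{-\varepsilon k_n}=O(1).
$$

So $\liminf_Nk_N/\log\log N\ge1/\varepsilon$ for every $\varepsilon>0$.

Part 2 follows in the same way with $\bar v_N=1$, using $Ne^{-\varepsilon k_N}\le\sum_{n\le N}e^{-\varepsilon k_n}$. ∎
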